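# Self-Financed and Separably Funded Mechanisms with Cooperating Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Chun and Shachter showed that cooperating forecasters can extract a riskless profit from the standard scoring rules and from the competitive mechanisms built on them. We ask whether any other way of dividing the money does better. We allow every contract whose total payment is a sum of terms, each depending on one report. This includes all self-financed contracts, and we assume neither continuity nor measurability. With four or more players, every strictly proper contract of this kind admits expected arbitrage: some coalition has a misreport that all of its members expect to raise their total payment. The number four is best possible. The conclusion cannot be strengthened to a riskless profit, because we also construct strictly proper, self-financed, individually rational mechanisms that are free of arbitrage for any number of players.

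## 1 Introduction

A decision maker who consults several forecasters wants to learn what each of them believes. A strictly proper scoring rule makes honesty the unique best choice for a forecaster acting alone (Savage 1971). Such rules also underlie market scoring rules (Hanson 2003) and self-financed mechanisms, in which the players pay one another (Kilgour and Gerchak 2004, Lambert et al. 2008).

These incentives can fail when players cooperate. Following French (1985), Chun and Shachter (2011) showed that a coalition whose members disagree can earn more in every state by coordinating its reports. They proved this for differentiable binary rules, strictly concave rules and the spherical rule, and carried it over to the corresponding competitive mechanisms. Neyman and Roughgarden (2021) treated further rules for events with many states. Chen et al. (2014) removed a different kind of arbitrage, which is available to a single player in a wagering mechanism.

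Later work asked whether a better contract could resist coalitions. Freeman et al. (2020) removed arbitrage either by restricting the reports or by relaxing strict properness. Neyman and Roughgarden (2022) removed it with neither concession, although their contracts for three or more players are not self-financed. They noted that a coalition can still profit in the expectation of all its members, and asked whether this *expected arbitrage* can be prevented. Edwards (2024) proposed randomly formed pairs and rings of players for that purpose, and asked for a deterministic solution.

We settle both questions for self-financed contracts, and for a larger class that contains every mechanism studied by Chun and Shachter. In this class, arbitrage can be prevented for any number of players. Our main result, Theorem 2, is that expected arbitrage cannot be prevented once there are four. The theorem assumes no formula for the individual payments and no regularity. That generality matters, since discontinuity is exactly what allows us to prevent ordinary arbitrage. We also show that four is the threshold for continuously differentiable contracts, however they are funded.

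Section 2 gives the definitions. Section 3 constructs the mechanisms without arbitrage, and Section 4 treats expected arbitrage. Section 5 discusses the limits of these results.

## 2 Contracts and Two Kinds of Arbitrage

An event has $m\ge2$ states $E_1,\dots,E_m$. Each player $i\in N=\{1,\dots,n\}$, where $n\ge2$, has a belief $\mathbf p_i$ in the simplex $\Delta_m$ and makes a report $\mathbf r_i\in\Delta_m$. A *contract* pays him a real amount $\Pi_i(\mathbf r,E_j)$, where $\mathbf r=(\mathbf r_1,\dots,\mathbf r_n)$. It is *strictly proper* if, whatever the others report, $\mathbf r_i=\mathbf p_i$ uniquely maximizes his expected payment. For $C\subseteq N$ we write $\Pi_C=\sum_{i\in C}\Pi_i$, and we use set subscripts for other sums in the same way.

A contract is *self-financed* if $\Pi_N=0$. It is *individually rational* if a truthful player never expects a negative payment. We call it *separably funded* if

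$$\Pi_N(\mathbf r,E_j)=\sum_{i\in N}\phi_i(\mathbf r_i,E_j)\tag{1}$$

for some functions $\phi_i$. This condition says nothing about how the total is divided.

For a strictly proper scoring rule $S$ and weights $w_i>0$, the three standard contracts are as follows.

**Traditional:** $\Pi_i=w_iS(\mathbf r_i,E_j)$.

**Competitive:** $\Pi_i=w_iS(\mathbf r_i,E_j)-\dfrac{w_i}{w_N}\sum_{k\in N}w_kS(\mathbf r_k,E_j)$.

**Market:** $\Pi_i=S(\mathbf r_i,E_j)-S(\mathbf r_{i-1},E_j)$, with $\mathbf r_0$ fixed.

All three are separably funded, and they remain so when any zero-sum transfers are added.

Let $\mathbf p$ and $\mathbf r$ agree outside a coalition $C$. The *surplus* from reporting $\mathbf r$ in place of $\mathbf p$ is $\Pi_C(\mathbf r,E_j)-\Pi_C(\mathbf p,E_j)$. Following Freeman et al. (2020) and Neyman and Roughgarden (2022), we say that a contract admits

- *arbitrage* if some such surplus is nonnegative in every state and positive in at least one;
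- *expected arbitrage* if some such surplus has nonnegative expectation under every $\mathbf p_i$, $i\in C$, and positive expectation under at least one.

Expected arbitrage is *strict* if all of these expectations are positive. The definitions ask for one opportunity, whereas Chun and Shachter require one at every profile with disagreement. A contract free of arbitrage in our sense is therefore also free of it in theirs.

## 3 Scoring Rules without Arbitrage

Chun and Shachter represent a scoring rule by a continuously differentiable convex function. We show that their conclusions depend on this differentiability.

Our rules are sums of simple bets, as in the representation of Schervish (1989), with rapidly decreasing stakes. The closest precedents are the strictly arbitrage-free mechanisms of Freeman et al. (2020), which are not strictly proper, and the work of Pruss (2021) on the regularity needed for score domination.

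**Theorem 1** (Self-Financed Mechanisms without Arbitrage). *Fix $m,n\ge2$.*

*(a) For any fixed weights there is a strictly proper scoring rule with values in $[0,1]$ whose traditional, competitive and market contracts are all free of arbitrage.*

*(b) There is a bounded, strictly proper, self-financed, individually rational contract under which every misreport by a coalition $C\ne N$ has negative surplus in some state.*

*Proof.* Take a finite set of labels and a finite set $F\subset\mathbb R$ with a nonzero element. List all triples $(\lambda_k,j_k,\theta_k)$, $k=1,2,\dots$, consisting of a label, a state index and a rational number in $(0,1)$. Bet $k$ pays

$$v_k(E_j)=\mathbf 1\{j=j_k\}-\theta_k .$$

Let $\eta$ be the smallest nonzero absolute value in $F$ divided by the largest. Set $\beta_1=1/4$ and $\beta_{k+1}=\beta_k\eta\min(\theta_k,1-\theta_k)/4$. Then $\sum_k\beta_k\le1/2$ and

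$$\sum_{l>k}\beta_l<\eta\,\beta_k\min(\theta_k,1-\theta_k).$$

Consequently, in a series $\sum_kc_k\beta_kv_k$ with all $c_k\in F$, the first nonzero term determines the sign in every state. Each $v_k$ takes both signs, so

$$\sum_kc_k\beta_kv_k\ \text{ is negative in some state unless all }c_k=0.\tag{2}$$

For each label $\lambda$ define

$$S_\lambda(\mathbf q,E_j)=\frac12+\sum_{k:\lambda_k=\lambda}\beta_k\mathbf 1\{q_{j_k}>\theta_k\}\,v_k(E_j).$$

A truthful report maximizes the expectation of every term. Any other report overstates the probability of some state, and so accepts a bet with negative expectation. Hence $S_\lambda$ is strictly proper.

For (a), use one label. In each of the three contracts the surplus has the form

$$\sum_{i\in C}\gamma_{C,i}\,[S(\mathbf r_i,E_j)-S(\mathbf p_i,E_j)]$$

with constants $\gamma_{C,i}$ that do not depend on $S$. Let $F$ contain all sums $\sum_{i\in C}\epsilon_i\gamma_{C,i}$ with $\epsilon_i\in\{-1,0,1\}$, for all coalitions and all three contracts. By (2), every surplus is either zero in all states or negative in some state.

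For (b), use one label for each unordered pair of players, take $F=\{-1,0,1\}$, and pay

$$\Pi_i=\sum_{l\ne i}\big[S_{\{i,l\}}(\mathbf r_i,E_j)-S_{\{i,l\}}(\mathbf r_l,E_j)\big].$$

This contract is bounded, strictly proper and self-financed. A truthful player expects every bracket to be nonnegative. In a coalition's total the pairs inside $C$ cancel, so its surplus is

$$\sum_{i\in C,\ l\notin C}\big[S_{\{i,l\}}(\mathbf r_i,E_j)-S_{\{i,l\}}(\mathbf p_i,E_j)\big].$$

Each label occurs at most once, so the coefficients lie in $F$. If $C\ne N$ and some member misreports, they are not all zero, and (2) applies. □

## 4 Expected Arbitrage

### 4.1 Separably Funded Contracts

The mechanisms of Section 3 make cooperation risky. We now show that no separably funded contract for four or more players can always make it unattractive.

**Theorem 2** (Expected Arbitrage with Separable Funding). *If $n\ge4$, every strictly proper, separably funded contract admits strict expected arbitrage. In particular, this holds for every strictly proper self-financed contract. All beliefs and reports can be chosen in any prescribed open line segment in $\Delta_m$.*

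The idea is that a group of players with any influence on a coalition's payment near consensus must control that payment entirely. Four players cannot share out this control and all retain strict incentives.

Identify the segment affinely with $I=(0,1)$. For $r\in I^n$, let $\Pi_C(r;x)$ be the expected payment to $C$ under belief $x$. We write $\Pi_C(r)$ for this affine function of $x$, and *slope* always means slope in $x$. The notation $(A{:}t,B{:}y)$ means that the players in $A$ report $t$ and those in $B$ report $y$.

Suppose that there is no strict expected arbitrage on the segment. Then, for every nonempty $C$ and all profiles $p,r$ that agree outside $C$,

$$\Pi_C(r;p_i)\le\Pi_C(p;p_i)\quad\text{for some }i\in C.\tag{3}$$

We derive a contradiction through four lemmas. The first does not use separable funding.

**Lemma 1** (Unanimous Coalitions). *Fix a nonempty $C$ and the reports outside it. Let $L_x=\Pi_C(C{:}x)$ and $G(x)=L_x(x)$.*

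*(a) We have $\Pi_C(r;x)\le G(x)$ for all reports of $C$ and all $x\in I$. Thus $G$ is convex, $L_x$ supports it at $x$, and the slope of $L_x$ is nondecreasing in $x$.*

*(b) If the reports of $C$ lie in $[\alpha,\beta]\subset I$, the slope of $\Pi_C(r)$ lies between the one-sided derivatives $G'_-(\alpha)$ and $G'_+(\beta)$.*

*(c) The difference between two such payments has a zero in $[\alpha,\beta]$. Its absolute value on that interval is at most $(\beta-\alpha)\rho[\alpha,\beta]$, where $\rho[\alpha,\beta]=G'_+(\beta)-G'_-(\alpha)$.*

*Proof.* Part (a) is (3) when every member believes $x$.

For (b), take $\alpha'<\alpha$. The function $\Pi_C(r)-L_{\alpha'}$ is nonpositive at $\alpha'$ by (a). It is nonnegative at some $r_i\ge\alpha$, by (3) with beliefs $r$. Its slope is therefore nonnegative. Letting $\alpha'\uparrow\alpha$ gives the lower bound, and the upper bound is symmetric.

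For (c), apply (3) in both directions to obtain a zero, and then use (b). □

By (1), $\Pi_N(r)=\sum_i\phi_i(r_i)$, where each $\phi_i(r_i)$ is now an affine function of $x$. Applying Lemma 1(a) to $N$, with one player departing from a unanimous report, gives

$$\phi_i(y;x)\le\phi_i(x;x)\quad\text{for all }x,y\in I.\tag{4}$$

In particular, the slope of $\phi_i(y)$ is nondecreasing in $y$. If $D=N\setminus C$, we also have

$$\Pi_C(C{:}u,D{:}y)=\phi_C(u)+\phi_D(y)-\Pi_D(C{:}u,D{:}y).\tag{5}$$

The next lemma is the main step. It shows that a preference between two reports persists as the other players move away from $t$.

**Lemma 2** (Persistence). *Let $A,B,D$ partition $N$, with $A$ and $D$ nonempty, and let $C=A\cup B$. Fix $t,u\in I$, and for $y<t$ define*

$$h(y)=\Pi_C(C{:}u,D{:}y;\,y)-\Pi_C(A{:}t,B{:}y,D{:}y;\,y).$$

*If $y_1<y_0<t$ and $h(y_0)>0$, then $h(y_1)\ge h(y_0)$.*

*Proof.* For $y,y'\in[y_1,y_0]$ define the affine function

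$$H_{y,y'}=\Pi_C(C{:}u,D{:}y')-\Pi_C(A{:}t,B{:}y,D{:}y'),$$

so that $h(y)=H_{y,y}(y)$.

We first bound the slopes of these functions. For any fixed common report of $C$, the slope of (5) is bounded as the report of $D$ ranges over $[y_1,y_0]$, because the last two terms have monotone slopes. Apply this to the common reports $u$, $\alpha$ and $\beta$, where $0<\alpha<y_1$ and $t<\beta<1$. By Lemma 1(b), the slopes at $\alpha$ and $\beta$ enclose the slope of $\Pi_C(A{:}t,B{:}y,D{:}y')$. Hence one constant $K$ bounds the absolute slope of every $H_{y,y'}$.

Let $\rho_1$ be the quantity in Lemma 1(c) for coalition $B\cup D$ when $A$ reports $t$. Let $\rho_2$ be that for $D$ when $C$ reports $u$. Take $y<y'$ with $y'-y=\varepsilon$. We pass from $h(y')$ to $h(y)$ in three moves.

*Move $B$ from $y'$ to $y$.* Keep $A$ at $t$ and $D$ at $y'$, and let $\delta_i$ be the change in $\Pi_i$. Then $\delta_C=\delta_N+\delta_B-\delta_{B\cup D}$. At $x=y'$ we have $\delta_N\le0$ by (4), $\delta_B\le0$ by Lemma 1(a), and $|\delta_{B\cup D}|\le\varepsilon\rho_1[y,y']$ by Lemma 1(c). Hence

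$$H_{y,y'}(y')\ge h(y')-\varepsilon\rho_1[y,y'].\tag{6}$$

This also holds if $B$ is empty.

*Move the belief from $y'$ to $y$.* Suppose that $H_{y,y'}(y')>K\varepsilon$. Then $H_{y,y'}(y)>0$. At the profile $(A{:}t,B{:}y,D{:}y')$ each member of $C$ believes $t$ or $y$, so (3) forces $H_{y,y'}(t)\le0$. The function $H_{y,y'}$ is therefore decreasing, and

$$H_{y,y'}(y)\ge H_{y,y'}(y').\tag{7}$$

*Move $D$ from $y'$ to $y$.* By separable funding, $\Pi_N$ changes by the same amount in both profiles. Thus

$$\begin{aligned}H_{y,y}-H_{y,y'}={}&\big[\Pi_D(A{:}t,B{:}y,D{:}y)-\Pi_D(A{:}t,B{:}y,D{:}y')\big]\\&-\big[\Pi_D(C{:}u,D{:}y)-\Pi_D(C{:}u,D{:}y')\big].\end{aligned}$$

At $x=y$ the first bracket is nonnegative by Lemma 1(a), and the second is at most $\varepsilon\rho_2[y,y']$ by Lemma 1(c). Hence

$$h(y)\ge H_{y,y'}(y)-\varepsilon\rho_2[y,y'].\tag{8}$$

Now divide $[y_1,y_0]$ into equal intervals of length $\varepsilon$. The sum of $\rho_1+\rho_2$ over them is at most $R=2\rho_1[y_1,y_0]+2\rho_2[y_1,y_0]$, since a jump in a derivative is counted at most twice. Choose $\varepsilon$ with $(R+K)\varepsilon<h(y_0)$ and work downward from $y_0$. By induction, the right side of (6) is always at least $h(y_0)-R\varepsilon>K\varepsilon$, so (7) applies at every step. We obtain $h(y_1)\ge h(y_0)-R\varepsilon$, and we let $\varepsilon\to0$. □

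**Lemma 3** (Two Regular Reports). *There are $s<t$ in $I$ with $s+t=1$ such that, for every nonempty $C\ne N$, the function $G$ of Lemma 1 is differentiable at $t$ when all outsiders report $s$, and differentiable at $s$ when all outsiders report $t$.*

*Proof.* Let $D=N\setminus C$, and let $\tau_C(u,y)$ be the slope of $\Pi_C(C{:}u,D{:}y)-\phi_D(y)$. By Lemma 1(a) and (5), it is nondecreasing in $u$ and nonincreasing in $y$. Hence

$$f_C(d)=\tau_C(\tfrac12+d,\tfrac12-d)$$

is nondecreasing and has at most countably many discontinuities. Choose $d\in(0,\frac12)$ so that every $f_C$ is continuous at both $d$ and $-d$. Put $t=\frac12+d$ and $s=\frac12-d$.

For small $e$ of either sign, $\tau_C(t+e,s)$ lies between $f_C(d)$ and $f_C(d+e)$. So, with the outsiders at $s$, the slope of the supporting line $L_u$ is continuous at $u=t$. This makes $G$ differentiable there. The same argument at $-d$ gives the other assertion. □

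Fix these $s$ and $t$. Write $[A]$ for the profile in which $A$ reports $t$ and everyone else reports $s$. For $q<t$ define the loss to $C$ when $A$ leaves a consensus at $q$,

$$\ell^A_C(q)=\Pi_C(N{:}q;\,q)-\Pi_C(A{:}t,\,N\setminus A{:}q;\,q).$$

This loss is additive in $C$. It is nonnegative whenever $A\subseteq C$, by Lemma 1(a).

A nonempty $A\subseteq C$ is *up-active in $C$* if $\ell^A_C(q)>0$ for values of $q$ arbitrarily close to $t$. We define *down-active* in the same way, with $A$ reporting $s$ and $q$ approaching $s$ from above. The reflection $x\mapsto1-x$ exchanges the two notions and preserves our hypotheses, so each statement below has a mirror image. We omit braces around single players.

**Lemma 4** (Influence Implies Control). *If $A$ is up-active in $C\ne N$, then $\Pi_C[A]=\Pi_C[C]$, and $C$ is up-active in itself.*

*Proof.* Let $D=N\setminus C$, and take $G$ and $L_q$ from Lemma 1 with $D$ reporting $s$. Choose $q\in(s,t)$ with $\ell^A_C(q)>0$. Lemma 2 with $u=q$ has $h(q)=\ell^A_C(q)>0$, so

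$$L_q(s)-\Pi_C([A];s)=h(s)>0.$$

Condition (3) at the profile $[A]$ then gives $\Pi_C([A];t)\ge L_q(t)$. Letting $q\uparrow t$ along such values, we obtain $\Pi_C([A];t)\ge G(t)$. Thus $\Pi_C[A]$ and $\Pi_C[C]$ both support $G$ at $t$. By Lemma 3 they coincide.

Next use Lemma 2 with $u=t$. Now $h=\ell^A_C-\ell^C_C$, and we have just shown that $h(s)=0$. Hence $h(q)\le0$ for all $q\in(s,t)$. Therefore $\ell^C_C\ge\ell^A_C$ on that interval, and $C$ is up-active in itself. □

*Proof of Theorem 2.* For a pair of players $P$, write $U=N\setminus P$. Call $P$ *up-charged* if $U$ is up-active in $U\cup b$ for some $b\in P$, and define *down-charged* by reflection. We count the charged pairs in two ways.

*Step 1. If some $a\in U$ is up-active in $U$ or in $N$, then $P$ is up-charged.* For $P=\{b,z\}$, additivity gives

$$\ell^U_{U\cup b}+\ell^U_{U\cup z}=\ell^U_U+\ell^U_N,$$

and all four terms are nonnegative. If $a$ is up-active in $U$, then $\ell^U_U$ is positive arbitrarily close to $t$, by Lemma 4. If $a$ is up-active in $N$, the same is true of $\ell^U_N$, because separable funding gives $\ell^U_N=\sum_{i\in U}\ell^i_N\ge\ell^a_N$. In either case, one of the terms on the left is positive arbitrarily close to $t$.

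*Step 2. At least $2n-4$ pairs are up-charged.* We claim that for each $a$ there is a player $z(a)\ne a$ such that every pair containing $z(a)$ but not $a$ is up-charged. If $a$ is up-active in $N$, any choice works by Step 1.

Otherwise $\ell^a_N=0$ for all $q$ near $t$. For these $q$ and each $z\ne a$, put $g_z=-\ell^a_z=\ell^a_{N\setminus z}\ge0$. Strict properness gives $\sum_{z\ne a}g_z=\ell^a_a>0$. So some $g_z$ is positive arbitrarily close to $t$. For each $b\notin\{a,z\}$ we have $\ell^a_{N\setminus\{z,b\}}=g_z+g_b\ge g_z$, and Step 1 proves the claim.

Fix $a$ and let $z=z(a)$. The claim for $a$ supplies $n-2$ up-charged pairs that contain $z$. The claim for $z$ supplies $n-2$ that do not.

*Step 3. Every up-charged pair has a member who is not down-active in it.* Let $P=\{b,z\}$, with $U$ up-active in $U\cup b$, and suppose that $z$ is down-active in $P$. Put $\delta_i=\Pi_i[U\cup b]-\Pi_i[U]$. Lemma 4 gives $\delta_{U\cup b}=0$, and its mirror image gives $\delta_P=0$. Adding these yields

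$$\delta_N+\delta_b=0.$$

But the two profiles differ only in the report of $b$, which moves from $s$ to $t$. Thus $\delta_N(t)\ge0$ by (4), and $\delta_b(t)>0$ by strict properness. This is a contradiction.

*Step 4. At most $n$ pairs are up-charged.* For distinct $z,b,c$, strict properness gives

$$\ell^z_{\{z,b\}}+\ell^z_{\{z,c\}}=\ell^z_z+\ell^z_{\{z,b,c\}}>0.$$

So each player fails to be up-active in at most one of his pairs. By reflection, he also fails to be down-active in at most one. Step 3 now gives the bound.

Steps 2 and 4 give $2n-4\le n$, which is impossible for $n\ge5$. If $n=4$, exactly four pairs are up-charged. They use up the four available failures of down-activity, one in each pair. Hence every pair has a member who is down-active in it. Each pair is the complement of another pair, so the mirror image of Step 1 makes all six pairs down-charged. This contradicts the mirror image of Step 4. □

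The result also covers wagering mechanisms whose operator may keep some of the money, such as those of Chen et al. (2014).

**Corollary 1** (Expected Arbitrage without a Subsidy). *If $n\ge4$, every strictly proper, individually rational contract with $\Pi_N\le0$ admits strict expected arbitrage.*

*Proof.* Suppose that (3) holds on a segment. The affine function $\Pi_N(N{:}y)$ is nonpositive on $I$ and nonnegative at the interior point $y$, so it is zero. If some $\Pi_N(p)$ were not zero, it would be negative throughout $I$, and a move to a unanimous report would violate (3). Thus the expected total is identically zero on the segment, and the proof of Theorem 2 applies. □

Both results apply to randomized mechanisms with finite expected payments, by averaging over the randomization.

### 4.2 Two or Three Players

**Example 1** (Ring of Players). Let $S$ be strictly proper, and pay

$$\Pi_i=S(\mathbf r_i,E_j)-S(\mathbf r_{i-1},E_j),$$

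with indices taken modulo $n$. For $n=2$ this contract appears in Neyman and Roughgarden (2022). In general it is the ring of Edwards (2024) with a fixed order. It is strictly proper, self-financed and individually rational, and it is smooth when $S$ is quadratic.

For $n\le3$ it is free of expected arbitrage. A single player cannot gain, and the coalition of all players always receives zero. When $n=3$, the pair $\{i-1,i\}$ receives $S(\mathbf r_i,E_j)$ less the score of the outsider. If $i$ is truthful, the surplus is zero. If he is not, he expects it to be negative.

The bound in Theorem 2 is therefore sharp. Edwards argues that randomly ordered rings of any size prevent expected arbitrage. Under the definition in Section 2, Theorem 2 shows that this fails for $n\ge4$, whether the order is fixed or random.

### 4.3 Continuously Differentiable Contracts

When the payments are continuously differentiable, no assumption about funding is needed.

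**Theorem 3** (Expected Arbitrage with Differentiable Payments). *If $n\ge4$, a strictly proper contract admits strict expected arbitrage whenever its payments are continuously differentiable for reports in some open line segment.*

The proof appears in the Appendix. Table 1 collects our conclusions.

Table 1: Numbers of players $n\ge2$ for which a strictly proper contract can resist cooperation

| Class of contracts | Free of arbitrage | Free of expected arbitrage |
|---|---|---|
| Self-financed | all $n$ (Theorem 1) | exactly $n\le3$ (Theorem 2) |
| Separably funded | all $n$ (Theorem 1) | exactly $n\le3$ (Theorem 2) |
| Individually rational, no subsidy | all $n$ (Theorem 1) | exactly $n\le3$ (Corollary 1) |
| Continuously differentiable | all $n$ (Neyman and Roughgarden 2022) | exactly $n\le3$ (Theorem 3) |

## 5 Conclusions

The riskless profit found by Chun and Shachter is not an inevitable feature of self-financed mechanisms. It can be removed while keeping their competitive formula, by changing the scoring rule. The incentive to cooperate is more robust. With four or more players, every strictly proper way of dividing a separable budget leaves some coalition with a misreport that all of its members expect to pay.

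These results have two limitations. The rules of Theorem 1 are discontinuous and give very small rewards for fine distinctions, so they establish what is possible more than what is practical. We do not know whether a continuous, strictly proper, self-financed contract can be free of arbitrage for $n\ge4$. Also, we have not answered the question of Neyman and Roughgarden for all contracts. Our theorems do not cover a subsidized contract that is neither separably funded nor continuously differentiable on any segment.

## A Proof of Theorem 3

Suppose that (3) holds on the segment, so that Lemma 1 applies. Let $a_C(r)$ be the slope of $\Pi_C(r)$, and let $\partial_K$ denote differentiation with respect to the common report of a group $K$. For $k\in C$ put

$$\omega_{k,C}(y)=\partial_ka_C(N{:}y).$$

Each function $G$ in Lemma 1 is now differentiable, so part (b) gives $\omega_{k,C}\ge0$.

*An identity.* Let disjoint groups $K$ and $R$ report $y$ and $z$, with any other reports fixed. Lemma 1(a) for $R$ shows that $\Pi_R(K{:}y,R{:}z;z)$ has total derivative $a_R$ in $z$. Lemma 1(a) for $K$ and for $K\cup R$ shows that $\partial_K\Pi_R(K{:}y,R{:}y;y)=0$. Integrating in $z$ and differentiating in $y$, we obtain

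$$F(z):=\partial_K\Pi_R(K{:}y,R{:}z;z)=\int_y^z\partial_Ka_R(K{:}y,R{:}u)\,du.\tag{9}$$

*A comparison.* Suppose that $K\cup R=N$, and that $\partial_Ka_N\ge0$ whenever the two common reports lie in an interval $J$. We claim that

$$\partial_Ka_R(K{:}y,R{:}z)\ge\partial_Ka_R(N{:}y)\quad\text{for }y,z\in J.\tag{10}$$

By reflection we may take $z>y$. Taking a limit in Lemma 1(c) shows that the affine function $\partial_K\Pi_N$ has a zero in $[y,z]$. Its slope is nonnegative, so its value at $y$ is nonpositive. Since $\partial_K\Pi_K$ vanishes at $y$, that value is $F(z)-(z-y)F'(z)$. Hence $F(z)/(z-y)$ is nondecreasing, and

$$F'(z)\ge \frac{F(z)}{z-y}\ge F'(y).$$

This is (10).

*Incentives at consensus.* We show that $\omega_{k,k}$ cannot vanish on an open interval $J$. Suppose that it does. Let $R=N\setminus k$, and write $(y,z)$ for $(k{:}y,R{:}z)$. Strict properness requires $a_k(y,z)<a_k(z,z)$ for $y<z$.

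If $\partial_Ra_N$ is positive at some unanimous report in $J$, shrink $J$ so that it is positive on $J\times J$. Then (10), with $R$ as the moving group, gives for $y<z$ in $J$

$$a_k(y,z)-a_k(y,y)\ge\int_y^z\partial_Ra_k(u,u)\,du=a_k(z,z)-a_k(y,y),$$

where the equality uses $\omega_{k,k}=0$. This contradicts strict properness.

Otherwise $\partial_Ra_N(u,u)=0$ throughout $J$. If $\partial_ka_N(u,u)$ is positive somewhere, shrink $J$ so that $\partial_ka_N>0$ on $J\times J$. If it is not, $a_N$ is constant on $J\times J$ by Lemma 1(b). In both cases (10) applies with $K=k$, and

$$\begin{aligned}a_R(z,z)-a_R(y,z)&\ge\int_y^z\partial_ka_R(u,u)\,du\\&=a_N(z,z)-a_N(y,y)\\&\ge a_N(z,z)-a_N(y,z).\end{aligned}$$

The equality uses $\partial_ka_k=\partial_Ra_N=0$ at unanimous reports, and the last inequality is Lemma 1(b). Subtracting gives $a_k(y,z)\ge a_k(z,z)$, the same contradiction.

Each $\omega_{k,k}$ is therefore positive on a dense open set. Fix a point $y$ at which all of them are positive, and evaluate every $\omega$ at this point.

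*Pairs.* Consider a pair $P=\{i,k\}$, with all outsiders reporting $y$. If $r_i$, $r_k$ and $x$ lie within $\varepsilon$ of $y$, then (9) and the first-order condition for a single player give, uniformly,

$$\partial_l\Pi_P(r;x)=\omega_{l,P}\,(x-r_l)+o(\varepsilon),\qquad l\in P.$$

Thus the surplus for such reports and beliefs is

$$\Pi_P(r;x)-\Pi_P(p;x)=\frac12\sum_{l\in P}\omega_{l,P}\big[(x-p_l)^2-(x-r_l)^2\big]+o(\varepsilon^2).$$

Suppose that both weights are positive. Take $p_i=y$ and $p_k=y+\varepsilon$, and let both players report the weighted mean of these beliefs, as in the quadratic example of Chun and Shachter. Both then expect the surplus

$$\frac{\omega_{i,P}\,\omega_{k,P}}{2(\omega_{i,P}+\omega_{k,P})}\,\varepsilon^2+o(\varepsilon^2),$$

which violates (3) for small $\varepsilon$. So every pair has a member whose weight in it is zero.

On the other hand, for distinct $k,i,l$,

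$$\omega_{k,\{k,i\}}+\omega_{k,\{k,l\}}=\omega_{k,k}+\omega_{k,\{k,i,l\}}>0,$$

so each player has weight zero in at most one pair. It follows that $\binom n2\le n$, which is false for $n\ge4$. □
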